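# LIMITS OF INSTANCE-OPTIMAL LLM EVALUATION VIA HIDDEN COMPARISONS UNDER TASK HETEROGENEITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how close one policy can come to the instance-optimal number of comparisons for identifying the task-averaged best LLM at a given confidence level. We use the contextual multinomial logit model of Anonymous (2027), with $d$-dimensional features, a shared parameter of norm at most $W$, and winner-only feedback on sets of $K$ models. For large $W$, $3\le d\le W$, $K\le W$ and $\delta\le1/16$, we construct a family of instances that are easy to verify but hard to discover. Each has bounded Fisher characteristic time and is solved in $O(\log(1/\delta))$ expected comparisons by some $\delta$-correct policy. Yet every $\delta$-correct policy needs $\Omega(dW^{1-2/d}/\log^2W)$ on one of them. Conversely, for $\delta\le 1/16$ our policy LADDER is within a factor $\widetilde O(K^4d(d+W^{1-2/d}))$ of the optimum on every instance with a unique best model, for any number of models and tasks. Thus, for fixed $K$ and $\delta$ and $3\le d\le W$, the best achievable worst-case factor is $dW^{1-2/d}$, up to logarithms of $W$ and of the optimum.

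## 1 INTRODUCTION

An LLM that is strong on one task may be weak on another, so platforms often seek the model with the highest utility averaged over tasks. Anonymous (2027) cast this as pure exploration with randomly arriving tasks and introduced a Fisher characteristic time $T^*_\Theta$. Their guarantee for MULTI-FW is an almost-sure limit as $\delta\downarrow0$. It has order $\log^{1+\varepsilon}(1/\delta)$, and it multiplies the characteristic time by a factor as large as $e^{12W}$.

A characteristic time describes a learner who already knows which comparisons are informative. Under task averaging, finding them can be the main difficulty. Two contenders may each dominate one task so completely that comparing them says almost nothing about their averages. The evidence must then come from other models, through the shared parameter. This raises the following question:

*At a given confidence level, how many more comparisons must a single policy use than the best correct policy tailored to the instance?*

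In logistic bandits, an informative arm can be hidden among exponentially many uninformative ones (Dong et al., 2019; Jun et al., 2021). Comparisons make hiding harder, because the learner may compare any models and thereby sort them. Our construction makes the order of the models predictable. The models form a chain, and all but two links have large utility gaps. The exceptional links reveal the answer, but the learner must search for them one position at a time. Fitting the chain inside the norm bound allows about $W^{1-2/d}$ positions, and additional tasks supply a further factor of about $d$.

The upper bound shows that this is essentially the worst case when $d\le W$. Every comparison is controlled by comparisons between nearby models and by the links of a chain. A polytope approximation argument then shows that about $W^{1-2/d}$ links suffice.

Our contributions are threefold: (i) For large $W$, $3\le d\le W$ and $K\le W$, we prove an $\Omega(dW^{1-2/d}/\log^2W)$ lower bound on instances with bounded characteristic time. (ii) We give a policy that matches it up to logarithms for fixed $K$ and $\delta\le1/16$. (iii) We derive a non-asymptotic expected-cost bound with leading term $O(W^2T^*_\Theta\log(1/\delta))$ and no exponential factor. We do not settle the optimal factor for $d>W$, optimize the powers of $K$ and of the logarithms, or address computational cost.

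## 2 Related Work and Our Distinctions

**Pure exploration with contexts.** Russac et al. (2021) and Kato & Ariu (2021) study context-averaged objectives as $\delta\downarrow0$. Anonymous (2027) treat the preference version considered here. Gölz et al. (2025) and Aiyer & Shao (2026) study what can be learned about average utility when each user or context supplies few comparisons. Our obstruction is different, since it already occurs with two tasks that recur indefinitely.

**Curvature in logistic models.** The closest work is Jun et al. (2021). Their algorithm covers pairwise comparisons and pays a burn-in that can be exponential in $W$. They also prove an exponential moderate-confidence lower bound for logistic bandits, where measurement vectors can be specified freely. We borrow from them and from Dong et al. (2019) the idea of indexing an informative measurement by a point of a spherical packing. Our chain makes this idea work when all comparisons are allowed, and our upper bound rules out an exponential overhead in that setting. The best-assortment bound of Lee & Oh (2026) also has an inverse-curvature term. Chen et al. (2025) obtain polynomial dependence on the reward range by repeatedly improving a comparator. Theirs is a worst-case guarantee for approximate policy optimization, whereas ours is relative to each instance's optimum.

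**Verification and discovery.** The distinction between these costs appears in Karnin (2016) and Simchowitz et al. (2017). Our upper bound follows the general scheme of combining online Hellinger estimation with a decoupling inequality (Foster et al., 2021; Wagenmaker & Foster, 2023). It also uses tempered posteriors (Zhang, 2006), centroids of log-concave densities as in contextual search (Paes Leme et al., 2022), and Dudley's (1974) polytope approximation. The new ingredient is the decoupling inequality for comparisons in Proposition 1.

## 3 Problem Formulation

**Preference model.** There are $N$ models and $J$ tasks, with known task probabilities $p_j$ and known features $x_{j,i}\in\mathbb R^d$ of norm at most one. The parameter lies in $\Theta=\{\theta:\|\theta\|_2\le W\}$. Throughout, $d\ge2$, $W\ge3$ and $2\le K\le N$, and $c,C$ denote positive absolute constants that may change between lines.

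In round $t$, the learner sees an independent task $q_t\sim p$ and chooses a set $S_t$ of exactly $K$ models. On task $j$ and set $S$, the winner $Y_t$ equals $i\in S$ with probability
$$\rho_{j,S,i}(\theta)=\frac{\exp(x_{j,i}^\top\theta)}{\sum_{k\in S}\exp(x_{j,k}^\top\theta)}.$$
We write $\ell_t(\theta)=\prod_{r\le t}\rho_{q_r,S_r,Y_r}(\theta)$.

**Objective and benchmark.** A best model maximizes $\bar x_i^\top\theta$, where $\bar x_i=\sum_jp_jx_{j,i}$. If $\theta$ has a unique best model, $\mathrm{Alt}(\theta)$ is the set of $\lambda\in\Theta$ under which that model is not best. A possibly randomized policy with stopping time $\tau$ is *$\delta$-correct* if, under every $\theta\in\Theta$, it stops with a wrong answer with probability at most $\delta$. Our benchmark is
$$\mathrm{Opt}_\delta(\theta)=\inf\{\mathbb E_\theta[\tau]:\text{ the policy is $\delta$-correct}\}.$$
Policies in this infimum may be designed for $\theta$, but must be correct on all of $\Theta$.

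**Fisher characteristic time.** A design $w$ specifies a distribution $w_j$ over sets for each task. Let $\Sigma_{j,S}(\theta)$ be the covariance of the winner's feature vector, and let $V(w;\theta)=\sum_{j,S}p_jw_{j,S}\Sigma_{j,S}(\theta)$. Anonymous (2027) define
$$T^*_\Theta(\theta)^{-1}=\max_w\inf_{\lambda\in\mathrm{Alt}(\theta)}\tfrac12\|\theta-\lambda\|_{V(w;\theta)}^2 .$$
Allowing alternatives in all of $\mathbb R^d$ gives their unrestricted time $T^*_{\mathbb R^d}\ge T^*_\Theta$.

## 4 Information-Theoretic Limits and Hidden Comparisons

**The cost of verification.** For $0<s\le1/2$, define
$$D^s_{j,S}(\theta,\lambda)=\frac1s\Big(1-\sum_{i\in S}\rho_{j,S,i}(\theta)^{1-s}\rho_{j,S,i}(\lambda)^s\Big),\qquad D^s_w=\sum_{j,S}p_jw_{j,S}D^s_{j,S}.$$
The case $H:=D^{1/2}$ is the squared Hellinger distance $\sum_i(\sqrt{\rho_i(\theta)}-\sqrt{\rho_i(\lambda)})^2$. Set
$$\psi_s(\theta)=\max_w\inf_{\lambda\in\mathrm{Alt}(\theta)}D^s_w(\theta,\lambda),\qquad T_s(\theta)=1/\psi_s(\theta).\tag{1}$$

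**Lemma 1 (Instance-wise lower bound).** *Let $\delta\le1/16$ and $s=\log4/\log(1/\delta)$. If $\theta$ has a unique best model, then $\mathrm{Opt}_\delta(\theta)\ge T_s(\theta)\log(1/\delta)/32$.*

**The cost of discovery.** Our main lower bound shows that no policy approaches the benchmark on all instances at once.

**Theorem 1 (Hidden comparisons).** *There is an absolute constant $W_0$ with the following property. Let $W\ge W_0$, $3\le d\le W$ and $2\le K\le W$. There is a problem with equally likely tasks and a finite set $\Theta_0\subset\Theta$ such that, for every $\delta\le1/16$:*

1. *Under each $\theta\in\Theta_0$, the best model leads by at least $cW/\sqrt J$ in average utility, and*
$$T^*_\Theta(\theta)\le T^*_{\mathbb R^d}(\theta)\le C,\qquad \mathrm{Opt}_\delta(\theta)\le C\log(1/\delta).$$
2. *Every $\delta$-correct policy satisfies*
$$\max_{\theta\in\Theta_0}\mathbb E_\theta[\tau]\ge c\,\frac{d\,W^{1-2/d}}{\log^2W}.$$

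*With only two tasks, the same statement holds with the lower bound $c(W/\log W)^{1-2/d}$.*

The exponent has a geometric source. Placing $m$ points on the sphere $S^{d-2}$ separates them by about $m^{-1/(d-2)}$. Making the link of each wrong point uninformative then requires link gaps of order $m^{2/(d-2)}$, up to a logarithm. The chain has total length $m^{d/(d-2)}$, which must be at most $W$.

The two-task construction uses $O(W)$ models, while the general one can use exponentially many in $J$. The theorem limits finite-confidence improvements of the guarantee for MULTI-FW. It does not contradict that asymptotic guarantee.

## 5 LADDER: Local Exploration and Global Allocation

**Task-local design.** Within each task, a single distribution over sets detects every departure from a reference parameter that any set could detect.

**Proposition 1 (Decoupling for comparisons).** *For every task $j$, reference $\theta\in\Theta$ and integer $a\ge1$, there is a distribution $w_j$ such that, for all $\lambda\in\Theta$,*
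$$\max_SH_{j,S}(\theta,\lambda)\le CK^2G_a\sum_Sw_{j,S}H_{j,S}(\theta,\lambda)+CKe^{-a},$$
*where $G_a=a^2(d+W^{1-2/d})\log^3W$.*

**Estimation and stopping.** Let $\pi_0$ be uniform on $\Theta$, and define
$$\pi_t(d\vartheta)\propto\sqrt{\ell_t(\vartheta)}\,\pi_0(d\vartheta),\qquad Z_t(\lambda)=\int\sqrt{\ell_t(\vartheta)/\ell_t(\lambda)}\,\pi_0(d\vartheta).$$

**Algorithm 1 LADDER$(\delta,s)$.** For $t=1,2,\dots$:

1. Let $\bar\theta_t$ be the mean of $\pi_{t-1}$.
2. Let $w_t^{\rm glob}$ attain the maximum in (1) at $\bar\theta_t$. Use the uniform design if $\bar\theta_t$ has no unique best model.
3. Let $w_t^{\rm loc}$ consist of the designs of Proposition 1 at $\bar\theta_t$, with $a_t=\lceil2\log(t+1)\rceil$.
4. Observe $q_t$, draw $S_t$ from block $q_t$ of $w_t=(w_t^{\rm glob}+w_t^{\rm loc})/2$, and observe $Y_t$.
5. Stop and output a model $i$ if $Z_t(\lambda)\ge1/\delta$ for every $\lambda\in\Theta$ under which $i$ is not best.

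## 6 Theoretical Guarantees

**Accuracy of the centroid.** Proposition 1 needs one reference parameter, whereas posterior bounds control an average over parameters. Log-concavity connects the two without any dependence on $W$.

**Proposition 2 (Centroid bound).** *Let $\pi$ have a log-concave density on $\Theta$, with mean $\bar\theta$. For all $\theta\in\Theta$, $j$ and $S$,*
$$H_{j,S}(\theta,\bar\theta)\le55K^2\int H_{j,S}(\theta,\vartheta)\,\pi(d\vartheta).$$

**Fixed-confidence guarantee.** The two propositions bound the cumulative error of $\bar\theta_t$ on all comparisons, including those never made. The global design then supplies the evidence needed to stop.

**Theorem 2 (Expected sample complexity).** *For $\delta\in(0,1)$ and $s\in(0,1/2]$, LADDER$(\delta,s)$ is $\delta$-correct. If $\theta$ has a unique best model, then, with $T_s=T_s(\theta)$,*
$$\mathbb E_\theta[\tau]\le CT_s\Big\{\log\frac1\delta+\frac{K^4d\,(d+W^{1-2/d})}{s}\log^6\frac{dKWT_s}{s}\Big\}.$$

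**Corollary 1.** *Suppose that $\theta$ has a unique best model.*

*(a) For $\delta\le1/16$ and $s=\log4/\log(1/\delta)$,*
$$\mathbb E_\theta[\tau]\le CK^4d\,(d+W^{1-2/d})\,\mathrm{Opt}_\delta(\theta)\,\log^6\big(32dKW\,\mathrm{Opt}_\delta(\theta)\big).$$

*(b) For $s=1/2$ and any $\delta\in(0,1)$, the bound of Theorem 2 holds with $T_s$ replaced by $2(1+2W)^2T^*_\Theta(\theta)$.*

If $d\le\log W$, the term $d$ in $d+W^{1-2/d}$ costs at most a logarithm. If $\log W<d\le W$, then $d\le e^2W^{1-2/d}$. Part (a) therefore matches Theorem 1 up to logarithms for fixed $K$ and $\delta$, throughout $3\le d\le W$.

## A Proofs for Section 4

For any policy, let $\mathcal F_t$ contain the observations and randomization through the stopping decision of round $t$. Let $w_t$ be the conditional law of $S_t$ given $\mathcal F_{t-1}$ and the task. We let sampling continue after stopping. For $\Lambda_t=\ell_t(\lambda)/\ell_t(\theta)$, the definition of $D^s$ gives
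$$\mathbb E_\theta\big[(\Lambda_t/\Lambda_{t-1})^s\mid\mathcal F_{t-1}\big]=1-sD^s_{w_t}(\theta,\lambda).\tag{2}$$

### A.1 Proof of Lemma 1: Instance-Wise Lower Bound

Take a $\delta$-correct policy with $\mathbb E_\theta\tau<\infty$ and fix $\lambda\in\mathrm{Alt}(\theta)$. The quantities $b_t=sD^s_{w_t}(\theta,\lambda)<1$ are predictable. By (2), $\Lambda_t^s/\prod_{r\le t}(1-b_r)$ is a martingale of mean one.

For an integer $n$, define the bounded stopping time
$$\nu=\min\big\{\tau,\ n,\ \inf\{t\ge0:b_1+\dots+b_{t+1}>1/4\}\big\}.$$
Since $\prod_{r\le\nu}(1-b_r)\ge3/4$, optional stopping gives $\mathbb E_\theta\Lambda_\nu^s\ge3/4$. Let $A$ be the event that $\tau=\nu$ and the output is the best model of $\theta$. Hölder's inequality and $\delta^s=1/4$ give
$$\tfrac34\le\mathbb P_\lambda(A)^s+\mathbb P_\theta(A^c)^{1-s}\le\tfrac14+\mathbb P_\theta(A^c)^{1/2}.$$

Thus $\mathbb P_\theta(A^c)\ge1/4$. On $A^c$, the output is wrong, or $\tau>n$, or $\sum_{t\le\tau}b_t>1/4$. Letting $n\to\infty$ shows that the last event has probability at least $3/16$. With $w=\mathbb E_\theta[\sum_{t\le\tau}w_t]/\mathbb E_\theta\tau$, we obtain
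$$s\,\mathbb E_\theta[\tau]\,D_w^s(\theta,\lambda)\ge3/64.$$
The design $w$ does not depend on $\lambda$. Hence $\mathbb E_\theta\tau\ge3T_s/(64s)\ge T_s\log(1/\delta)/32$. □

### A.2 Proof of Theorem 1: Hidden Comparisons

For integers $n,k\ge1$, set
$$g=5\log W+40,\qquad m=\Big\lfloor\Big(\frac W{800g}\Big)^{k/(k+2)}\Big\rfloor,\qquad R=8gm^{2/k}.$$
For large $W_0$ we have $m\ge1$ and $mR\le W/100$. Assume that
$$1+n(k+1)\le d,\qquad n\le m^2.\tag{3}$$
We prove the lower bound $nm/4096$ and choose $n,k$ in Step 6.

**Step 1: Parameters.** By a volume comparison, the ball of radius $1/2$ in $\mathbb R^k$ contains points $y_1,\dots,y_m$ at mutual distance at least $m^{-1/k}/2$. Put $v_l=(\sqrt{1-\|y_l\|^2},y_l)$. These are unit vectors with first coordinate at least $\sqrt3/2$. Any distinct $v,v'\in\{\pm v_1,\dots,\pm v_m\}$ satisfy
$$R(1-v^\top v')=R\|v-v'\|^2/2\ge g.\tag{4}$$

Let $\mathcal C\subseteq\{\pm1\}^n$ be a maximal code that contains $\pm\mathbf 1$ and has pairwise Hamming distance at least $n/4$. Maximality and Hoeffding's inequality give $|\mathcal C|\ge\max\{2,e^{n/8}\}$.

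Reserve one coordinate vector $\mathbf e_0$ and $n$ disjoint blocks of $k+1$ further coordinates. Let $\iota_j$ embed $\mathbb R^{k+1}$ as block $j$, and let $\mathbf e_j$ be that block's first coordinate vector. The set $\Theta_0$ consists of
$$\theta=\frac W{\sqrt2}\mathbf e_0+\frac W{\sqrt{2n}}\sum_{j=1}^n\xi_j\,\iota_j(v_{l_j}),\qquad \xi\in\mathcal C,\quad l_1,\dots,l_n\in[m].$$
Each has norm $W$.

**Step 2: Models and tasks.** Define
$$z_j(v)=\frac{\sqrt2R}{W}\big(\mathbf e_0-\sqrt n\,\iota_j(v)\big),\qquad f_j=\frac{20\sqrt{2n}}W\mathbf e_j .$$
Then $z_j(v)^\top\theta=R(1-\xi_jv^\top v_{l_j})$ and $\xi_jf_j^\top\theta\in[17,20]$.

The chain of block $j$ has $4m$ links. Position $l\in[m]$ contributes the four consecutive link vectors
$$z_j(v_l)-f_j,\quad z_j(v_l)+f_j,\quad z_j(-v_l)-f_j,\quad z_j(-v_l)+f_j .$$
Let $h_{j,r}$ be the sum of the first $r$ links. The block components cancel at the end of each position, so
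$$\|h_{j,r}\|\le\frac{\sqrt2}W\big(4mR+\sqrt n(2R+20)\big)\le\frac{7\sqrt2\,mR}W\le\frac1{10}.$$

There are $J=2n$ equally likely tasks $(j,\pm)$. The features, all of norm at most one, are as follows.

| Model | Task $(j,+)$ | Task $(j,-)$ |
|---|---|---|
| Contender $\xi'\in\mathcal C$ | $\xi'_j(\mathbf e_0/2+\mathbf e_j/8)$ | $\xi'_j(-\mathbf e_0/2+\mathbf e_j/8)$ |
| Chain model $r=0,\dots,4m$ | $h_{j,r}$ | $-h_{j,r}$ |
| Each of $K-2$ fillers | $-\mathbf e_0$ | $\mathbf e_0$ |

Chain models and fillers have average feature zero, and contender $\xi'$ has average feature $\sum_j\xi'_j\mathbf e_j/(8n)$. By the code distance, contender $\xi$ is best under $\theta$ and leads by at least $W/(27\sqrt n)$.

**Step 3: Each instance is easy to verify.** Fix $\theta\in\Theta_0$ and write $\beta_j(\lambda)=\xi_jf_j^\top\lambda$. If $\xi$ is not best under $\lambda\in\mathbb R^d$, there is a set $A\subseteq[n]$ with
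$$|A|\ge n/4,\qquad \sum_{j\in A}\beta_j(\lambda)\le0.\tag{5}$$
Indeed, take the coordinates where a better contender differs from $\xi$, or take $A=[n]$ if a model of average feature zero is better.

On task $(j,+)$, choose one of the two links $z_j(\xi_jv_{l_j})\pm f_j$ uniformly, and compare its endpoints together with the fillers. Ignore the outcomes on tasks $(j,-)$. On each of the two links, $\theta$ favors one endpoint by the margin $\beta_j(\theta)\in[17,20]$. Under $\lambda$, the margins of these same endpoints are $\beta_j(\lambda)\pm\zeta_j$, where $\zeta_j=z_j(\xi_jv_{l_j})^\top\lambda$.

*Fisher time.* For $i,i'\in S$ we have $\Sigma_S\succeq\rho_i\rho_{i'}(x_i-x_{i'})(x_i-x_{i'})^\top$. Under $\theta$, both endpoints win with probability at least an absolute constant. By (5) and Cauchy–Schwarz, this design therefore satisfies
$$\|\theta-\lambda\|_V^2\ge\frac cn\sum_j\big(\beta_j(\theta)-\beta_j(\lambda)\big)^2\ge\frac{c\,17^2|A|}n .$$
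Hence $T^*_{\mathbb R^d}(\theta)\le C$.

*Tailored policy.* Call an outcome on a task $(j,+)$ a *miss* if the favored endpoint does not win. Misses are i.i.d. under every parameter. Under $\theta$, their probability is at most $e^{-17}+Ke^{-W/2}\le10^{-7}$.

For $\lambda\in\mathrm{Alt}(\theta)$, the norm bound gives $\sum_j\beta_j(\lambda)^2\le800n$. Let $A'=\{j\in A:\beta_j(\lambda)\le1\}$. By (5),
$$|A|-|A'|\le\sum_{j\in A'}|\beta_j(\lambda)|\le\sqrt{800n|A'|}.$$
Either $|A'|\ge n/8$ or the left side is at least $n/8$, so $|A'|\ge n/51200$ in both cases. For $j\in A'$, one of the two margins is at most one, and a miss on that link has probability at least $1/4$. The overall miss probability is thus at least $1/409600>2\cdot10^{-6}$.

Form the likelihood ratio of Bernoulli$(10^{-7})$ to Bernoulli$(2\cdot10^{-6})$ for the miss indicators, and output $\xi$ when it reaches $1/\delta$. The ratio is a supermartingale under every alternative, so Ville's inequality gives $\delta$-correctness. Under $\theta$, its logarithm has bounded increments and drift at least $c$. Wald's identity gives $\mathrm{Opt}_\delta(\theta)\le C\log(1/\delta)$.

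**Step 4: Most comparisons reveal almost nothing.** In task $(j,+)$, define the *nominal order* from top to bottom: contenders with $\xi'_j=1$, chain models $4m,\dots,0$, contenders with $\xi'_j=-1$, and fillers. In task $(j,-)$, reverse it. Each of the three non-chain groups consists of models with identical features, which we treat as tied. Under every $\theta\in\Theta_0$, these groups and the chain are separated in utility by at least $0.16W\ge5\log W$.

A comparison on task $(j,\pm)$ *probes* $(j,l)$ if its nominal top is a chain model $r$ with $4(l-1)\le r\le4l$. It makes at most two probes. It *hits* block $j$ if it probes $(j,l_j)$.

By (4), all links except the two used in Step 3 have gap at least $g-20$. Of those two, one has a positive gap and the other a gap of at least $-20$. If a comparison is not a hit, every member outside its nominal top is therefore at least $g-40=5\log W$ lower in utility. Its winner is then within total variation $KW^{-5}\le W^{-4}$ of the uniform law on the nominal top.

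Define a *surrogate environment* that uses this uniform law on non-hits and the true law on hits. Put $t=\lfloor nm/1024\rfloor\le W^3$. For any policy, the two environments can be coupled to agree for $t$ rounds with probability at least $1-1/W$.

**Step 5: The search takes order $nm$ rounds.** Draw $\xi,l_1,\dots,l_n$ independently and uniformly, and run the policy for $t$ rounds in the surrogate environment. Process the at most $2t$ probes one at a time.

Given the history and the earlier hit indicators, the position $l_j$ of a block that has not been hit is uniform on its unprobed positions. A probe into such a block with fewer than $m/2$ earlier probes therefore hits with probability at most $2/m$. At most $4t/m$ blocks receive $m/2$ or more probes. The expected number of blocks hit is thus at most $8t/m\le n/128$. By Markov's inequality, more than $n/16$ blocks are hit with probability at most $1/8$.

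Now fix the positions and all random seeds for tasks, policy and feedback. The run becomes a decision tree in $\xi$, which reads $\xi_j$ when block $j$ is first hit. At most $2^{\lfloor n/16\rfloor}\le|\mathcal C|/2$ leaves have depth at most $n/16$, and each outputs at most one codeword. The policy therefore stops correctly by round $t$ with probability at most $1/2+1/8$.

In the true environment, a $\delta$-correct policy consequently satisfies
$$\mathbb P(\tau\le t)\le\tfrac58+\tfrac1W+\delta\le\tfrac34 .$$
So some $\theta\in\Theta_0$ has $\mathbb E_\theta\tau\ge(t+1)/4\ge nm/4096$.

**Step 6: Choice of $n$ and $k$.** Taking $n=1$ and $k=d-2$ satisfies (3) and gives $m\ge c(W/\log W)^{1-2/d}$. This proves the two-task statement. It also proves the general statement when $d\le\log W+3$.

For larger $d$, take $k=\lceil\log W\rceil$ and $n=\lfloor(d-1)/(k+1)\rfloor$. Then $m\ge cW/\log W$ and $n\ge cd/\log W$. Condition (3) holds because $n\le W\le m^2$ for large $W_0$. Hence $nm\ge cdW/\log^2W$. □

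## B Proofs for Section 5

We fix a task and omit its index. Define
$$r_{ik}(\theta)=e^{-(x_i-x_k)^\top\theta/2},\qquad \epsilon_{ik}(\theta,\lambda)=\min\{1,|r_{ik}(\theta)-r_{ik}(\lambda)|\}.$$

### B.1 From Sets to Pairs

**Lemma S1.** *If $i$ has the highest utility in $S$ under $\theta$, then*
$$\frac1{5K}\max_{k\in S}\epsilon_{ik}^2\le H_S(\theta,\lambda)\le4\sum_{k\in S}\epsilon_{ik}^2 .$$

*Proof.* Let $r=(r_{ik}(\theta))_{k\in S}$ and $r'=(r_{ik}(\lambda))_{k\in S}$. Then $r_i=r'_i=1$, $r_k\le1$ and $1\le\|r\|^2\le K$. Moreover,
$$H_S=\Big\|\frac r{\|r\|}-\frac{r'}{\|r'\|}\Big\|^2\le\frac{4\|r-r'\|^2}{\|r\|^2}.$$
Together with $H_S\le2$, this gives the upper bound.

Next, $\|r\|^2H_S$ is at least the squared distance from $r$ to the line spanned by $r'$. Projecting onto coordinates $i,k$ and writing $u=|r_k-r'_k|$ gives
$$KH_S\ge\frac{u^2}{1+(r_k')^2}\ge\frac{u^2}{1+(1+u)^2}\ge\frac{\min\{u,1\}^2}5.\qquad\square$$

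### B.2 Selecting Few Links

The next lemma is Dudley's (1974) approximation. We include its proof to track the dimension.

**Lemma S2.** *Let $P$ be a nonempty compact convex subset of the unit ball of $\mathbb R^n$, and let $0<r\le1/2$. There are at most $2n(5/r)^{n-1}$ halfspaces containing $P$ such that every point of the unit ball lying in all of them is within $2r^2$ of $P$.*

*Proof.* Take a maximal $r$-separated subset of the sphere of radius two. Comparing volumes in the shell with radii $2\pm r/2$ bounds its size by $2n(1+4/r)^{n-1}$. Let $\Pi$ be the projection onto $P$. For each net point $y$, use the halfspace $\{x:(y-\Pi y)^\top(x-\Pi y)\le0\}$.

Let $x\notin P$ lie in the unit ball and in all these halfspaces, and put $p=\Pi x$. The ray from $p$ through $x$ meets the sphere at a point $p+v$. Here $\|v\|\ge1$, $\Pi(p+v)=p$, and $x=p+tv$ for some $t>0$.

Choose a net point $y$ within $r$ of $p+v$, and put $p'=\Pi y$ and $v'=y-p'$. Both $\Pi$ and $\mathrm{Id}-\Pi$ are 1-Lipschitz, so $\|p'-p\|\le r$ and $\|v'-v\|\le r$. Since $v^\top(p'-p)\le0$,
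$$t\|v\|/2\le t\,v^\top v'\le (v')^\top(p'-p)\le(v'-v)^\top(p'-p)\le r^2.\qquad\square$$

**Lemma S3.** *Let $z_1,\dots,z_M\in\mathbb R^d$, $B\ge3$ and $b\ge0$. There is a set $I\subseteq[M]$ with $|I|\le Cd^2(b+1)B^{1-2/d}\log B$ and the following property. If*
$$z_l^\top\lambda\ge0\ \ (l\in[M]),\qquad\sum_lz_l^\top\lambda\le B,\qquad z_l^\top\lambda\ge b+3\ \ (l\in I),$$
*then $z_l^\top\lambda\ge b+1$ for all $l\in[M]$.*

*Proof.* We may assume $M\ge1$. Put one arbitrary index in $I$, so that the hypotheses force $\sum_lz_l^\top\lambda\in[1,B]$. If $\sum_lz_l=0$, nothing remains to prove.

*Coordinates.* The map $\|\lambda\|_*=\sum_l|z_l^\top\lambda|$ is a norm modulo its kernel. By Auerbach's lemma, this quotient has a basis of unit vectors whose coordinate functionals have norm one. Use these coordinates, padded with zeros to dimension $d$. Then $\sum_l\|z_l\|_2\le\sum_l\|z_l\|_1\le d$, and every $\lambda$ satisfying the hypotheses has $\|\lambda\|_2\le\sqrt dB$.

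Set $\varrho=200\sqrt dB^{1-2/d}$. Add to $I$ all indices with $\|z_l\|_2>1/\varrho$. There are at most $d\varrho$ of them.

*Slices.* Let $\sigma$ range over the powers of $(b+3)/(b+2)$ in $[1,B]$. There are at most $1+(b+3)\log B$ of them. Define
$$Q_\sigma=\Big\{\lambda:\sum_lz_l^\top\lambda=\sigma,\ \|\lambda\|_2\le\sqrt dB\Big\},\qquad P_\sigma=\{\lambda\in Q_\sigma:z_l^\top\lambda\ge b+2\ \ \forall l\}.$$
We use Helly's theorem in dimension $d-1$: if finitely many convex sets have empty intersection, then some $d$ or fewer of them do.

If $P_\sigma$ is empty, at most $d$ of its constraints are already infeasible on $Q_\sigma$. Add them to $I$.

Otherwise, put $r=5B^{-1/d}$. If $r>1/2$, then $Q_\sigma$ has diameter at most $\varrho$, and we add nothing. If $r\le1/2$, apply Lemma S2 within the hyperplane, rescaled by $\sqrt dB$. This gives at most $2dB^{1-2/d}$ halfspaces $\mathcal H\supseteq P_\sigma$ whose common points in $Q_\sigma$ are within $\varrho$ of $P_\sigma$. For each $\mathcal H$, at most $d$ constraints are already infeasible on the convex set $Q_\sigma\setminus\mathcal H$. Add these to $I$.

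The set $I$ has the claimed size. Any point of $Q_\sigma$ with $z_l^\top\lambda\ge b+2$ for all $l\in I$ is now within $\varrho$ of a point of $P_\sigma$.

*Conclusion.* Scale the given $\lambda$ by a factor in $[\frac{b+2}{b+3},1]$ to obtain $\lambda'$ in some $Q_\sigma$. Then $\lambda'$ is within $\varrho$ of $P_\sigma$. For $l\notin I$, it follows that $z_l^\top\lambda\ge z_l^\top\lambda'\ge b+2-\varrho\|z_l\|_2\ge b+1$. □

### B.3 Proof of Proposition 1: Decoupling for Comparisons

Order the models by $u_i=x_i^\top\theta$, breaking ties by index. Let $F$ be the lowest $K-1$ models. Call $(i,k)$ *available* if $i\notin F$ and $k$ is below $i$. Adding members of $F$ extends any available pair to a $K$-set with top model $i$. Conversely, the top model of any $K$-set forms an available pair with each other member.

**Step 1: Three kinds of pairs suffice.** Let $o_0$ be the lowest model outside $F$. Recursively, let $o_l$ be the lowest model with utility above $u_{o_{l-1}}+1$. Call these models *rungs*, and distinguish:

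- *links* $(o_l,o_{l-1})$, of which there are at most $2W$;
- *near pairs*, which are available pairs with $u_i-u_k\le1$;
- *floor pairs* $(o_0,k)$ with $k\in F$.

Let $\eta$ be the maximum of $\epsilon_{ik}(\theta,\lambda)$ over these pairs. We claim that every available pair has $\epsilon_{ik}\le48\eta$. We may assume $\eta\le1/10$.

For $i\notin F$, let $o(i)$ be the highest rung not above $i$. Then $u_i-u_{o(i)}\le1$. Under either parameter,
$$r_{ik}=r_{i,o(i)}\,r_{o(i),o(k)}\,r_{k,o(k)}^{-1}\quad(k\notin F),\qquad r_{ik}=r_{i,o(i)}\,r_{o(i),o_0}\,r_{o_0,k}\quad(k\in F).$$
The middle factor is a product of some number $n$ of link factors, each at most $e^{-1/2}+0.1<0.71$ under both parameters. It therefore changes by at most $n(0.71)^{n-1}\eta\le2\eta$. Near-pair factors lie in $[1/2,1.1]$, and floor factors are at most $1.1$. Each of the three factors is thus at most 2 and changes by at most $4\eta$, which proves the claim. By Lemma S1,
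$$\max_SH_S(\theta,\lambda)\le CK\eta^2.\tag{6}$$

**Step 2: Gaps that do not shrink much.** For a pair, write $g$ and $g'$ for its utility gaps under $\theta$ and $\lambda$. Put $y=g'-g=(x_i-x_k)^\top(\lambda-\theta)$. For an integer $b\ge0$, let $\mathcal B_b$ be the available pairs with $g\in[b,b+1]$.

By Kiefer & Wolfowitz (1960), every nonempty finite set of vectors $z\in\mathbb R^d$ carries a distribution $\nu$ with $\max_z(z^\top h)^2\le d\,\mathbb E_\nu(z^\top h)^2$ for all $h$. Let $\nu_b$ be such a distribution on the feature differences of $\mathcal B_b$, and put $Y_b=\max_{\mathcal B_b}|y|$.

We have $\epsilon=\min\{1,e^{-g/2}|e^{-y/2}-1|\}$ and $|e^{-y/2}-1|\ge\min\{|y|,1\}/3$. Also $\min\{y^2,1\}\ge y^2/\max\{Y_b^2,1\}$ on $\mathcal B_b$. Therefore
$$\mathbb E_{\nu_b}\epsilon^2\ge\frac{e^{-b-1}}{9d}\min\{Y_b^2,1\}.$$
Conversely, a pair in $\mathcal B_b$ has $\epsilon\le Ce^{-b/2}\min\{|y|,1\}$ if $y\ge-4$ or $b=0$. Hence
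$$\epsilon^2\le Cd\,\mathbb E_{\nu_b}\epsilon^2\quad\text{for a pair in }\mathcal B_b,\text{ provided that }g'\ge g-4\text{ or }b=0.\tag{7}$$
This covers all near pairs.

**Step 3: The links.** For $0\le b<a$, let $E_b$ be the links with $g\ge b+4$. If $d\le\log W$, let $I_b\subseteq E_b$ be given by Lemma S3, applied to their feature differences with $B=2W$. Otherwise take $I_b=E_b$, which trivially has the same property and has size at most $2W\le2e^2W^{1-2/d}$. In both cases, $I=\bigcup_bI_b$ satisfies $|I|\le Ca^2W^{1-2/d}\log^3W$.

Let $\eta_L$ be the largest $\epsilon$ over links. We claim that
$$\eta_L^2\le C\Big(e^{-a}+d\max_{b\le a+3}\mathbb E_{\nu_b}\epsilon^2+\max_I\epsilon^2\Big),\tag{8}$$
where empty terms count as zero.

Each $\epsilon$ is continuous and nondecreasing along the segment from $\theta$ to $\lambda$. If $\eta_L>1/10$, move $\lambda$ toward $\theta$ until $\eta_L=1/10$. This shrinks the left side by a factor of at most 100 and does not increase the right side. So assume $\eta_L\le1/10$. Every link then has $e^{-g'/2}<0.71$, and thus $g'>0$. These gaps telescope to a sum of at most $2W$.

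Consider a link attaining $\eta_L$.

- If $g,g'\ge a$, then $\eta_L^2\le e^{-a}$.
- If $\min\{g,g'\}<a$ and $g'\ge g-4$, then $\lfloor g\rfloor\le a+3$ and (7) applies.
- Otherwise $b=\lfloor g'\rfloor<a$, and the link lies in $E_b$ with $g'<b+1$. By the property of $I_b$, some link in $I_b$ has gap below $b+3$ under $\lambda$. For that link, $\epsilon\ge e^{-(b+3)/2}-e^{-(b+4)/2}\ge ce^{-b/2}\ge c\eta_L$.

This proves (8).

**Step 4: The design.** Give weight $1/3$ to the set $F\cup\{o_0\}$, which covers all floor pairs. Split $1/3$ equally among $\nu_0,\dots,\nu_{a+3}$, and spread $1/3$ uniformly over $I$. Extend each pair to a $K$-set using $F$, and give the weight of any empty component to $F\cup\{o_0\}$. This design does not depend on $\lambda$. The lower bound in Lemma S1, with (7) and (8), gives
$$\eta^2\le CK(ad+|I|)\sum_Sw_SH_S(\theta,\lambda)+Ce^{-a}.$$
Substituting into (6) completes the proof. □

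## C Proofs for Section 6

### C.1 Proof of Proposition 2: Centroid Bound

Under a log-concave density, every closed halfspace containing the mean has mass at least $1/e$ (Lovász & Vempala, 2007, Lemma 5.12).

Let $i$ be a top model of $S$ under $\theta$. The quantity $\epsilon_{ik}(\theta,\vartheta)$ depends only on $(x_i-x_k)^\top\vartheta$, and it does not decrease as this value moves away from $(x_i-x_k)^\top\theta$. Hence $\epsilon_{ik}(\theta,\vartheta)\ge\epsilon_{ik}(\theta,\bar\theta)$ on a halfspace containing $\bar\theta$. Both bounds of Lemma S1 now give
$$H_S(\theta,\bar\theta)\le4e\sum_{k\in S}\int\epsilon_{ik}(\theta,\vartheta)^2\,\pi(d\vartheta)\le20eK^2\int H_S(\theta,\vartheta)\,\pi(d\vartheta).\qquad\square$$

### C.2 A Triangle Inequality

**Lemma S4.** *For every design $w$ and all $\theta,\theta',\lambda\in\Theta$,*
$$\sqrt{D_w^s(\theta',\lambda)}\le\sqrt{D_w^s(\theta,\lambda)}+\sqrt{H_w(\theta,\theta')/s}.$$

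*Proof.* For $q>0$, let $\phi_q(x)=[(1-s)x^2+sq-|x|^{2-2s}q^s]/s$. It is nonnegative by the AM–GM inequality, and $\phi_q(x)-x^2/s$ is concave on $\mathbb R$. For $x>0$ and all real $y$, therefore,
$$0\le\phi_q(y)\le\phi_q(x)+\phi_q'(x)(y-x)+(y-x)^2/s.$$
The quadratic on the right is nonnegative, so $\phi_q'(x)^2\le4\phi_q(x)/s$. It follows that $\sqrt{\phi_q(y)}\le\sqrt{\phi_q(x)}+|y-x|/\sqrt s$. Since $D^s_{j,S}(\theta,\lambda)=\sum_i\phi_{\rho_i(\lambda)}(\sqrt{\rho_i(\theta)})$, Minkowski's inequality proves the lemma. □

### C.3 Proof of Theorem 2: Expected Sample Complexity

Let $\theta$ be the true parameter, and put $V_t=\int H_{w_t}(\theta,\vartheta)\,\pi_{t-1}(d\vartheta)$.

**Step 1: Correctness.** By (2) with order $1/2$,
$$\mathbb E_\theta[Z_t(\theta)\mid\mathcal F_{t-1}]=Z_{t-1}(\theta)(1-V_t/2).$$
So $Z_t(\theta)$ is a nonnegative supermartingale starting at one. A wrong output requires $Z_t(\theta)\ge1/\delta$ for some $t$, which has probability at most $\delta$ by Ville's inequality.

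From now on, assume that $\theta$ has a unique best model and that $\psi=\psi_s(\theta)>0$. Fix $t\ge1$ and write $h_t=d\log(3Wt)$.

**Step 2: Cumulative estimation error.** Each log choice probability is 2-Lipschitz in the parameter. The set $\theta+(\Theta-\theta)/(2Wt)\subseteq\Theta$ lies within $1/t$ of $\theta$ and has prior mass $(2Wt)^{-d}$. Hence
$$Z_t(\theta)\ge e^{-1}(2Wt)^{-d}.\tag{9}$$
The process $Z_t(\theta)\exp(\sum_{r\le t}V_r/2)$ is also a supermartingale. By Markov's inequality and (9), $\sum_{r\le t}V_r\le Ch_t$ with probability at least $1-t^{-2}$.

Let $\Delta_r^2=\sum_jp_j\max_SH_{j,S}(\theta,\bar\theta_r)$. Each $\pi_{r-1}$ is log-concave because the log-likelihood is concave. Since $H$ is symmetric and $w_r\ge w_r^{\rm loc}/2$, Propositions 1 and 2 give $\Delta_r^2\le CK^4G_{a_r}V_r+CK/r^2$. On the event above,
$$\sum_{r\le t}\Delta_r^2\le CK^4G_{a_t}h_t.\tag{10}$$

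**Step 3: Information against every alternative.** We claim that
$$D^s_{w_r}(\theta,\lambda)\ge\psi/4-2\Delta_r^2/s\qquad\text{for all }\lambda\in\mathrm{Alt}(\theta).\tag{11}$$

Suppose first that $\bar\theta_r$ and $\theta$ have the same unique best model. Their alternative sets coincide, and two applications of Lemma S4 give
$$\sqrt{D^s_{w_r^{\rm glob}}(\theta,\lambda)}\ge\sqrt{\psi_s(\bar\theta_r)}-\Delta_r/\sqrt s\ge\sqrt\psi-2\Delta_r/\sqrt s .$$
Thus $\psi\le2D^s_{w_r^{\rm glob}}(\theta,\lambda)+8\Delta_r^2/s$, and (11) follows from $w_r\ge w_r^{\rm glob}/2$.

Otherwise, $(1-u)\bar\theta_r-u\theta\in\mathrm{Alt}(\theta)$ for every $u\in(0,1]$. Letting $u\downarrow0$ and using Lemma S4 gives $\psi\le\max_wD^s_w(\theta,\bar\theta_r)\le\Delta_r^2/s$. The right side of (11) is then negative, so (11) holds.

**Step 4: Stopping.** Choose a $1/t$-net of $\mathrm{Alt}(\theta)$, contained in $\mathrm{Alt}(\theta)$, with at most $(3Wt)^d$ points. By (2), for each net point the process
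$$\big(\ell_t(\lambda)/\ell_t(\theta)\big)^s\exp\Big(s\sum_{r\le t}D^s_{w_r}(\theta,\lambda)\Big)$$
is a supermartingale. With probability at least $1-t^{-2}$, all net points therefore satisfy
$$\log\frac{\ell_t(\theta)}{\ell_t(\lambda)}\ge\sum_{r\le t}D^s_{w_r}(\theta,\lambda)-\frac{h_t+2\log t}s .$$

Apply (10) and (11) to the right side. Passing from a net point to an arbitrary alternative changes the left side by at most 2. Also, $\log Z_t(\lambda)=\log Z_t(\theta)+\frac12\log(\ell_t(\theta)/\ell_t(\lambda))$. Using (9), we obtain with probability at least $1-2t^{-2}$ that
$$\inf_{\lambda\in\mathrm{Alt}(\theta)}\log Z_t(\lambda)\ge\frac{t\psi}8-\frac{CK^4G_{a_t}h_t}s .$$

Put $A=K^4d(d+W^{1-2/d})T_s/s$. Then $A\ge1$, because $D^s\le1/s$. The right side above is at least $\log(1/\delta)$ once $t\ge16T_s\log(1/\delta)$ and $t\ge CA\log^6(Wt)$. Both conditions hold for all
$$t\ge t_0:=16T_s\log(1/\delta)+CA\log^6(WA).$$
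Hence $\mathbb P_\theta(\tau>t)\le2t^{-2}$ for integers $t\ge t_0$, and $\mathbb E_\theta\tau\le t_0+5$. Finally, $\log(WA)\le C\log(dKWT_s/s)$. □

### C.4 Proof of Corollary 1

For (a), Lemma 1 gives $T_s/s\le T_s\log(1/\delta)\le32\,\mathrm{Opt}_\delta(\theta)$. Substitute this into Theorem 2.

For (b), fix $j$ and $S$, and put $y_i=\log(\rho_i(\lambda)/\rho_i(\theta))$. Then $|y_i|\le4W$, and $y_i$ differs from $x_{j,i}^\top(\lambda-\theta)$ by a constant independent of $i$. Since $|e^{y/2}-1|\ge|y|/(2+|y|)$,
$$H_{j,S}(\theta,\lambda)=\sum_i\rho_i(\theta)(e^{y_i/2}-1)^2\ge\frac{\sum_i\rho_i(\theta)y_i^2}{(2+4W)^2}\ge\frac{\|\lambda-\theta\|^2_{\Sigma_{j,S}(\theta)}}{(2+4W)^2}.$$
Averaging over a design and optimizing gives $T_{1/2}(\theta)\le2(1+2W)^2T^*_\Theta(\theta)$. The bound of Theorem 2 is increasing in $T_s$, which proves (b). □
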